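# An Efficient Algorithm for Fair Multi-Agent Bandits with Regret Below $\sqrt{KT}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fair multi-agent multi-armed bandit problem, each pull of one of $K$ arms rewards $N$ agents, and a policy is judged by a welfare function of the agents' expected rewards. For normalized concave welfare functions, the known worst-case regret over $T$ rounds is $\tilde O(\sqrt{KT})$, however many agents there are. We show that a large population makes the problem easier by a polynomial factor. We give an efficient algorithm with regret $\tilde O(\sqrt T+\sigma\sqrt{KT}+K)$ for every such function, where $\sigma$ is the standard deviation of the linearized welfare and need not be known. For independent agents of comparable influence, $\sigma=O(1/\sqrt N)$, so the number of arms is only an additive cost once $N\ge K$. A refinement of the first term and matching lower bounds determine the minimax regret, up to logarithms, of every generalized Gini welfare and of a broad class of separable welfare functions. With independent agents, it is $\tilde\Theta(\sqrt T+\sqrt{KT/N}+K)$ for the Gini welfare, and $\tilde\Theta(\sqrt{KT/N}+K)$ for the Nash social welfare with means bounded away from zero.

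## 1 Introduction

In the multi-armed bandit (MAB) problem, a decision maker repeatedly picks one of $K$ arms and sees a random reward from that arm only. Her worst-case regret over $T$ rounds is of order $\sqrt{KT}$, because each arm must be measured separately.

A public decision, such as the choice of a policy or of a recommendation rule, affects many people at once. In the multi-agent problem (MA-MAB) of Hossain, Micha, and Shah (2021), a pull gives a reward to each of $N$ agents. The decision maker plays a distribution over the arms, and each round is scored by a welfare function of the agents' expected rewards.

A pull now returns $N$ observations, which should help. It clearly does when the welfare is the average reward: averaging over independent agents cuts the leading term of the regret to $\sqrt{KT/N}$. Fairness appears to remove this advantage. Suppose one arm tosses a fresh coin for every agent, while another always rewards the same unknown half of the population. Single pulls of the two arms look alike, yet only the first is fair. Separating luck from lasting disadvantage takes repeated observations of each individual. If this must be done for every arm, the regret is again $\sqrt{KT}$.

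For general concave objectives, the best worst-case bound we know of is indeed the $\tilde O(\sqrt{KT})$ of Agrawal and Devanur (2014). Jones, Nguyen, and Nguyen (2023) found a sign that independence still matters. For the product of the agents' rewards, their efficient algorithm has regret $\tilde O(\sqrt{NKT}+NK)$. Their second algorithm lets the errors of independent agents cancel and obtains $\tilde O(\sqrt{KT}+N^2K)$. That argument expands the product as a polynomial and needs a start-up phase that grows with $N$. It raises a broader question:

*How much does a large population help in learning a fair policy, and can an efficient algorithm obtain the full benefit?*

**Our main contribution** is to show that the price of observing individuals is paid only once, rather than once per arm. For every normalized concave welfare function, Algorithm 1 has regret
$$\tilde O\big(\kappa_T\sqrt T+\sigma\sqrt{KT}+K\big).$$
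Here $\kappa_T\le 2$ measures how far the agents' marginal welfare weights can move when their rewards move by $1/\sqrt T$, and $\sigma$ is the standard deviation of the weighted reward. We also prove that all three terms are necessary, function by function, in two classical families (see Table 1). For the Gini welfare with $N\ge K$ independent agents and $T\ge K^2$, learning with $K$ arms is no harder than with two, up to logarithms.

**Table 1: Regret for concave welfare functions with independent agents.** The first bound is stated in its source for the time-averaged reward and is multiplied here by $T$. The parameter $\lambda$ is the largest $\ell_2$ norm of the welfare weights.

| Algorithm | Welfare | Regret Bound | Reference |
|---|---|---|---|
| UCB | any | $\tilde O(\sqrt{KT})$ | Agrawal and Devanur (2014) |
| Algorithm 1 | any | $\tilde O(\kappa_T\sqrt T+\lambda\sqrt{KT}+K)$ | Theorem 4.4 |
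| Algorithm 1 | Gini, $N\ge2$ | $\tilde\Theta(\sqrt T+\sqrt{KT/N}+K)$ | Theorem 4.5 |
| Algorithm 1 | mean of the $k\le N/2$ worst-off | $\tilde\Theta(\sqrt T+\sqrt{KT/k}+K)$ | Theorem 4.5 |
| Algorithm 1 | Nash, means bounded below | $\tilde\Theta(\sqrt{KT/N}+K)$ | Corollary 4.6 |

The result also applies outside fairness. For any concave reward that is 1-Lipschitz in the Euclidean norm, with uncorrelated coordinates, it replaces the bound $\tilde O(\sqrt{NKT})$ of Agrawal and Devanur by $\tilde O(\sqrt{(N+K)T}+K\sqrt N)$.

## 2 Other related works

Busa-Fekete et al. (2017) apply gradient descent to the empirical generalized Gini index. Their final bound has no polynomial factor in $K$. However, it concerns the averaged policy and holds only beyond an instance-dependent horizon, so it is not a minimax bound. Berthet and Perchet (2017) obtain average error $\tilde O(\sqrt{K/T})$ for smooth objectives, and faster rates under gap or curvature conditions. The usual lower bound for welfare objectives gives all agents the same reward (see, e.g., Mandal and Gan 2022). It does not apply to independent agents.

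Zhang, Deo-Campo Vuong, and Luo (2024) study the Nash social welfare as a geometric mean, as we do. They show that regret of order $T^{1-1/N}$ is unavoidable when means may approach zero, so Corollary 4.6 needs some restriction on the means. Wang and Xu (2026) and Ahmed and Ghasemi (2026) consider networked and dueling variants. Barman et al. (2023) study fairness across rounds, which is a different objective.

We borrow several tools.

- The sum of entropy and a log-barrier was used as a regularizer by Bubeck, Cohen, and Li (2018).
- Importance weighting of residuals, with a log-barrier and restarts, follows Wei and Luo (2018).
- Treating a nonsmooth function as approximately smooth follows Devolder, Glineur, and Nesterov (2014).
- Comparing an algorithm with its own earlier iterate is a device from last-iterate analysis (Shamir and Zhang 2013).
- The quantity in Lemma 4.3 is the coverability of Xie et al. (2023). They assume that it is small for a policy class, whereas we prove that it is small for the path of the algorithm.
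- Our lower bounds use the hidden-arm argument of Auer et al. (2002) and moment matching (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011).

## 3 Preliminaries

Let $N\ge1$ and $2\le K\le T$. Put $L=1+\log_2(NKT)$; the notations $\tilde O$ and $\tilde\Theta$ hide powers of $L$. Arm $a\in[K]$ has an unknown reward distribution $\mathcal D_a$ on $[0,1]^N$. Its mean $\mu_a$ is column $a$ of the matrix $\mu$. The agents are *independent* if every $\mathcal D_a$ is a product distribution. In round $t$ the algorithm picks a policy $\pi_t\in\Delta^K$, draws $a_t\sim\pi_t$, and observes a fresh sample $r_t\sim\mathcal D_{a_t}$.

A *welfare function* is a concave $W:\mathbb R^N\to\mathbb R$ together with a measurable choice of supergradient $\nabla W(u)$. We normalize it so that $\|\nabla W(u)\|_1\le1$ for all $u$. A function given only on the cube can be extended by the infimum of its tangent planes. With $F(\pi)=W(\mu\pi)$ and $F^\star=F(\pi^\star)=\max_\pi F(\pi)$, the regret is
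$$R_T=\mathbb E\sum_{t\in[T]}\big(F^\star-F(\pi_t)\big).$$
Each summand lies in $[0,1]$. By concavity, $R_T/T$ also bounds the expected error of the averaged policy.

The bounds involve two parameters of $W$:
$$\lambda=\sup_u\|\nabla W(u)\|_2,\qquad \kappa(h)=\sup_{\|u-v\|_\infty\le h}\|\nabla W(u)-\nabla W(v)\|_1 .$$
We write $\kappa_T=\kappa(1/\sqrt T)\le2$. The *noise level* $\sigma$ of an instance is defined by
$$\sigma(w)=\max_a\sqrt{\operatorname{Var}_{r\sim\mathcal D_a}\langle w,r\rangle},\qquad \sigma=\sup_u\sigma(\nabla W(u)).$$
The function $\sigma(\cdot)$ is a seminorm with $\sigma(w)\le\|w\|_1/2$. If the agents are independent, or merely pairwise uncorrelated, then $\sigma\le\lambda/2$.

The lower bounds concern two families.

**Generalized Gini welfare** (Weymark 1981). Here $W(u)=\sum_ib_iu_{(i)}$, where $u_{(1)}\le\dots\le u_{(N)}$ and the weights $b_1\ge\dots\ge b_N\ge0$ sum to one. We take $\nabla W(u)$ to be a corresponding permutation of $b$. Then
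$$\lambda=\|b\|_2,\qquad \kappa(h)=\sum_i|b_i-b_{N+1-i}|\quad\text{for all }h>0 .$$
The upper bound on $\kappa$ is the triangle inequality through the median of $b$. Equality holds for nearly constant vectors sorted in opposite orders. The classical Gini welfare has $b_i=(2(N-i)+1)/N^2$.

**Separable welfare.** Here $W(u)=\frac1N\sum_j\phi(u_j)$, where $\phi$ is concave with right derivative $0\le\phi'\le1$. Then $\lambda\le1/\sqrt N$ and $\kappa(h)=\sup_x(\phi'(x)-\phi'(x+h))$. We call $W$ *regular* if $\phi'(1/3)\ge1/2$ and $\phi'$ is 1-Lipschitz on $(-\infty,1/3)$ and on $(2/3,\infty)$. The first condition fixes the scale. The second keeps singularities away from $0$ and $1$, where bounded rewards have little variance. Both $\min(x,1/2)$ and $\ln(1+x)$, continued linearly below zero, are regular.

## 4 Algorithms

For policies $p,q$ with positive entries, define
$$D(p,q)=\alpha\sum_ap_a\ln\frac{p_a}{q_a}+\gamma\sum_a\Big(\frac{p_a}{q_a}-1-\ln\frac{p_a}{q_a}\Big).$$
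The algorithm runs in epochs and halts after $T$ pulls in total. Within an epoch, $n_{a,t}$ is the number of pulls of arm $a$ before step $t$, including the initial pull. The average reward vector of those pulls is $\hat\mu_{a,t}$, which is column $a$ of $\hat\mu_t$.

> **Algorithm 1: Fair multi-agent mirror ascent**
>
> 1. **input:** $N,K,T$ and $\beta\ge\max\{1,\kappa_T\sqrt T\}$. Set $\alpha=256\beta L^6$ and $\gamma=4$.
> 2. Start an epoch: discard all samples, pull each arm once, and let $\pi_1$ be uniform.
> 3. **for** $t=1,2,\dots$ **do**
> 4. $\quad w_t\leftarrow\nabla W(\hat\mu_t\pi_t)$
> 5. $\quad$ Draw $a_t\sim\pi_t$, observe $r_t$, and set $z_t\leftarrow\langle w_t,r_t-\hat\mu_{a_t,t}\rangle$
> 6. $\quad\hat g_{a,t}\leftarrow\langle w_t,\hat\mu_{a,t}\rangle+z_t\mathbf 1\{a_t=a\}/\pi_{a,t}$ for all $a$
> 7. $\quad\pi_{t+1}\leftarrow\arg\max_{\pi\in\Delta^K}\ \langle\hat g_t,\pi\rangle-D(\pi,\pi_t)$
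> 8. $\quad$ **if** $\sum_{s\le t}z_s^2>K\gamma^2$ **then** double $\gamma$ and go to line 2

The choice $\beta=2\sqrt T$ is valid for every $W$. The algorithm needs no information about the dependence among agents. A step uses one supergradient, $O(NK)$ arithmetic operations, and the separable concave problem in line 7. That problem reduces to monotone equations in one variable and can be solved by nested bisection. We analyze exact updates and have not optimized constants or logarithms.

**Overall approach:** Once the welfare weights $w_t$ are fixed, comparing arms is a scalar bandit problem with noise level $\sigma$. This accounts for the terms $\sigma\sqrt{KT}+K$. Individual rewards matter only for computing $w_t$, and only under the current policy.

Separate confidence intervals for the arms bound the error in those rewards by about $\sum_a\pi_{a,t}/\sqrt{n_{a,t}}$, which sums to $\sqrt{KT}$. We show that, apart from a part proportional to $\sigma$ and lower-order terms, the error is only $(\sum_a\pi_{a,t}^2/n_{a,t})^{1/2}$. This sums to about $\sqrt{CT}$, where
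$$C=\mathbb E\sum_a\max_t\pi_{a,t}.$$
An algorithm that concentrates on each arm in turn has $C$ close to $K$. The key step is that Algorithm 1 cannot move far from a good policy without incurring error. Hence small regret forces small $C$, and small $C$ gives small regret. The choice of $\alpha$ lets us solve the two inequalities together.

### 4.1 Analysis

Fix an epoch and condition on everything before it. Imagine that each arm has its own sequence of independent samples for this epoch, and let $\hat\mu_a(n)$ be the average of the first $n$. The lemmas are proved in Appendix B. The first, in the spirit of Chevet's inequality, allows the policy, the weights and the counts to depend on the data.

**Lemma 4.1.** *With probability at least $1-1/T$, for all $(n_a)\in[T]^K$, $\pi\in\Delta^K$ and $w\in\mathbb R^N$,*
$$\Big|\sum_a\pi_a\langle w,\hat\mu_a(n_a)-\mu_a\rangle\Big|\le4L^{3/2}\|w\|_1\sqrt{\sum_a\frac{\pi_a^2}{n_a}}+2\sqrt L\,\sigma(w)\sum_a\frac{\pi_a}{\sqrt{n_a}}+12L\|w\|_1\sum_a\frac{\pi_a}{n_a}.\tag{1}$$

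Let $\tau\le T-K$ be the number of steps of the epoch, not counting the initial pulls. Put $\pi_t=\pi_{\tau+1}$ for $t>\tau$, and define $C$ from this sequence. Write $\mathbb E_t$ for expectation given the history before step $t$. That history determines whether $t\le\tau$. It also determines whether step $t$ is *good*, meaning that (1) holds at the current counts for all $\pi$ and $w$. Define
$$\rho_t=4L^{3/2}\sqrt{\sum_a\frac{\pi_{a,t}^2}{n_{a,t}}},\qquad e_t=2\sqrt L\,\sigma\sum_a\frac{\pi_{a,t}}{\sqrt{n_{a,t}}}+12L\sum_a\frac{\pi_{a,t}}{n_{a,t}},$$
$$\epsilon_t=\frac\beta T+4\beta\rho_t^2+2e_t+\frac{z_t^2}{\gamma}+2\cdot\mathbf 1\{t\text{ is not good}\}.$$

The next lemma shows that $\epsilon_t$ bounds the error of one step against any policy known at that time.

**Lemma 4.2.** *Let $t\le\tau$, and let $q$ be a policy with positive entries determined before step $t$. Then*
$$\mathbb E_t\big[F(q)-F(\pi_{t+1})+D(q,\pi_{t+1})-D(q,\pi_t)\big]\le\mathbb E_t[\epsilon_t].$$

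Let $\mathcal R=\mathbb E\sum_{t\le\tau}(F^\star-F(\pi_t))$ and $\mathcal E=\mathbb E\sum_{t\le\tau}\epsilon_t$. Both are finite. Taking $q$ to be an earlier iterate gives control of the whole path.

**Lemma 4.3.** $\ C\le L+L^2(\mathcal R+\mathcal E)/\alpha$.

These three lemmas yield the regret bound.

**Theorem 4.4.** *For every welfare function and all reward distributions on $[0,1]^N$, Algorithm 1 satisfies*
$$R_T=O\big(L^8\beta+L^2\sigma\sqrt{KT}+L^4K\big).$$
*With $\beta=\max\{1,\kappa_T\sqrt T\}$, this is $\tilde O(\kappa_T\sqrt T+\sigma\sqrt{KT}+K)$.*

*Proof.* We first bound one epoch. Let $q=(1-1/T)\pi^\star+\pi_1/T$. Concavity gives $F^\star-F(q)\le1/T$, and $D(q,\pi_1)\le\alpha\ln K+\gamma K\ln T$. Sum Lemma 4.2 over $t\le\tau$. Shifting the index from $\pi_{t+1}$ to $\pi_t$ costs at most $1$, so
$$\mathcal R\le2+\alpha L+\gamma KL+\mathcal E.\tag{2}$$

Next we bound $\mathcal E$. The arm $a_t$ has conditional law $\pi_t$, and $n_{a,t}$ takes the values $1,2,\dots$ at the successive steps that pull $a$. Therefore
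$$\mathbb E\sum_{t\le\tau}\sum_a\frac{\pi_{a,t}}{\sqrt{n_{a,t}}}\le2\sqrt{KT},\qquad\mathbb E\sum_{t\le\tau}\sum_a\frac{\pi_{a,t}}{n_{a,t}}\le KL,\tag{3}$$
$$\mathbb E\sum_{t\le\tau}\sum_a\frac{\pi_{a,t}^2}{n_{a,t}}=\mathbb E\sum_{t\le\tau}\frac{\pi_{a_t,t}}{n_{a_t,t}}\le LC .$$
Since $|z_t|\le1$, line 8 ensures $\sum_{t\le\tau}z_t^2\le K\gamma^2+1$. By Lemma 4.1, the expected number of steps that are not good is at most $1$. Hence
$$\mathcal E\le64\beta L^4C+O\big(\beta+\sigma\sqrt{LKT}+L^2K+\gamma K\big).$$
By Lemma 4.3, the choice $\alpha=256\beta L^6$, and (2),
$$64\beta L^4C\le64\beta L^5+\frac{\mathcal R+\mathcal E}4\le\frac{\mathcal E}2+O(\beta L^7+\gamma KL).$$
Solving for $\mathcal E$ and substituting in (2) gives
$$\mathcal R=O\big(\beta L^7+\sigma\sqrt{LKT}+L^2K+\gamma KL\big).\tag{4}$$
The initial pulls add at most $K$.

We now sum over epochs. Line 8 can end an epoch only if $K\gamma^2<T$, so there are at most $L$ epochs. Let $Q$ be the sum of $z_t^2$ over all of them. The last value of $\gamma$ is at most $4+2\sqrt{Q/K}$, and the sum of all its values is at most twice that.

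In a good step, applying (1) to single arms gives
$$\mathbb E_t[z_t^2]\le\sigma^2+\sum_a\pi_{a,t}\langle w_t,\hat\mu_{a,t}-\mu_a\rangle^2\le\sigma^2+O(L^3)\sum_a\frac{\pi_{a,t}}{n_{a,t}}.$$
With (3), this yields $\mathbb EQ\le\sigma^2T+O(L^5K)$. By Jensen's inequality, the terms $\gamma KL$ in (4) have expected sum $O(L\sigma\sqrt{KT}+L^{7/2}K)$. Each other term occurs at most $L$ times. ∎

For the Euclidean bound in the introduction, apply the theorem to $W/\sqrt N$, which has $\lambda\le1/\sqrt N$.

### 4.2 Matching Lower Bounds

Let $R^\star$ be the minimax regret for a given $W$ over instances with independent agents.

**Theorem 4.5.** *There is an absolute constant $c>0$ such that, for every generalized Gini welfare and every regular separable welfare,*
$$R^\star\ge c\big(\kappa_T\sqrt T/L^{12}+\lambda\sqrt{KT}+K\big).$$
*Consequently $R^\star=\tilde\Theta(\kappa_T\sqrt T+\lambda\sqrt{KT}+K)$. For every $\bar\sigma\in[\lambda/2,1/2]$, the minimax regret over all instances with noise level at most $\bar\sigma$ is $\tilde\Theta(\kappa_T\sqrt T+\bar\sigma\sqrt{KT}+K)$.*

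The proof is in Appendix B.1. The last two terms come from hiding one good arm. For the first, we draw the agents' means from one of two priors whose first $O(\log N)$ moments agree. The learner cannot tell the priors apart, although they favor opposite arms. By concavity, mixing the arms does not protect her.

The theorem also gives a continuum of exponents. For $0<s\le1$, the choice $\phi'(x)=1-\min\{(x-\frac12)_+,\frac16\}^s$ has minimax regret $\tilde\Theta(T^{(1-s)/2}+\sqrt{KT/N}+K)$. The Nash social welfare lies at the smooth end of this range.

**Corollary 4.6.** *Fix $\theta\in(0,1/4]$. Over instances with independent agents and all means at least $\theta$, the minimax regret for the Nash social welfare $(\prod_ju_j)^{1/N}$ is $\tilde\Theta(\sqrt{KT/N}+K)$, with constants depending only on $\theta$.*

*Proof.* Let $\phi(x)=\theta\ln x$ for $x\ge\theta$, continued by its tangent below $\theta$. The corresponding separable $W$ has $\lambda\le1/\sqrt N$ and $\kappa_T\sqrt T\le1/\theta$. On $[\theta,1]^N$ the Nash social welfare equals $e^{W/\theta}\le1$, so its regret is at most $1/\theta$ times the regret for $W$. Theorem 4.4 gives the upper bound.

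The lower bound follows from instances (i) and (ii) for separable welfare in Appendix B.1. Their mean vectors have the form $x\mathbf 1$ with $x\in[1/4,1/3]$, where the Nash social welfare equals $x$. ∎

## References

Agrawal, S.; and Devanur, N. R. 2014. Bandits with concave rewards and convex knapsacks. In *EC*.

Ahmed, M. H.; and Ghasemi, M. 2026. Multi-user dueling bandits: A fair approach using Nash social welfare. arXiv:2605.01961.

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32(1).

Barman, S.; Khan, A.; Maiti, A.; and Sawarni, A. 2023. Fairness and welfare quantification for regret in multi-armed bandits. In *AAAI*.

Berthet, Q.; and Perchet, V. 2017. Fast rates for bandit optimization with upper-confidence Frank-Wolfe. In *NeurIPS*.

Bubeck, S.; Cohen, M. B.; and Li, Y. 2018. Sparsity, variance and curvature in multi-armed bandits. In *ALT*.

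Busa-Fekete, R.; Szörényi, B.; Weng, P.; and Mannor, S. 2017. Multi-objective bandits: Optimizing the generalized Gini index. In *ICML*.

Cai, T. T.; and Low, M. G. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39(2).

Devolder, O.; Glineur, F.; and Nesterov, Y. 2014. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.* 146.

Hossain, S.; Micha, E.; and Shah, N. 2021. Fair algorithms for multi-agent multi-armed bandits. In *NeurIPS*.

Jones, M.; Nguyen, H. L.; and Nguyen, T. 2023. An efficient algorithm for fair multi-agent multi-armed bandit with low regret. In *AAAI*. arXiv:2209.11817.

Klein, T.; and Rio, E. 2005. Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33(3).

Lepski, O.; Nemirovski, A.; and Spokoiny, V. 1999. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

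Mandal, D.; and Gan, J. 2022. Socially fair reinforcement learning. arXiv:2208.12584.

Shamir, O.; and Zhang, T. 2013. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *ICML*.

Wang, J.; and Xu, M. 2026. Multi-objective multi-agent bandits: From learning efficiency to fairness optimization. arXiv:2605.06864.

Wei, C.-Y.; and Luo, H. 2018. More adaptive algorithms for adversarial bandits. In *COLT*.

Weymark, J. A. 1981. Generalized Gini inequality indices. *Math. Social Sci.* 1(4).

Xie, T.; Foster, D. J.; Bai, Y.; Jiang, N.; and Kakade, S. M. 2023. The role of coverage in online reinforcement learning. In *ICLR*.

Zhang, M.; Deo-Campo Vuong, R.; and Luo, H. 2024. No-regret learning for fair multi-agent social welfare optimization. In *NeurIPS*.

## A Notations

| Symbol | Meaning |
|---|---|
| $N,K,T$ | Numbers of agents, arms and rounds |
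| $L$ | $1+\log_2(NKT)$ |
| $W,F$ | Welfare of a reward vector and of a policy |
| $\lambda,\kappa$ | Largest $\ell_2$ norm and modulus of continuity of $\nabla W$ |
| $\sigma$ | Noise level of the linearized welfare |
| $n_{a,t},\hat\mu_{a,t}$ | Count and empirical mean of arm $a$ within an epoch |
| $\alpha,\gamma$ | Weights of the entropy and of the log-barrier |
| $\mathcal R,\mathcal E,C$ | Regret, total error and coverability of an epoch |

## B Missing Proofs

**Proof of Lemma 4.1.** We use the following case of Theorem 1.1 of Klein and Rio (2005). Let $\xi_l$ be finitely many independent centered random vectors, and let $\mathcal W$ be a compact set. Suppose $|\langle w,\xi_l\rangle|\le c$ and $\sum_l\operatorname{Var}\langle w,\xi_l\rangle\le V$ for all $w\in\mathcal W$. Then $\Gamma=\sup_{w\in\mathcal W}\sum_l\langle w,\xi_l\rangle$ satisfies, for $x>0$,
$$\Pr[\Gamma\ge\mathbb E\Gamma+x]\le\exp\Big(-\frac{x^2}{2V+4c\,\mathbb E\Gamma+3cx}\Big).$$
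In particular, $\Gamma\le2\mathbb E\Gamma+\sqrt{2Vy}+4cy$ with probability at least $1-e^{-y}$.

Put $Z_a=\sqrt{n_a}(\hat\mu_a(n_a)-\mu_a)$. Fix a set $S$ of $k$ arms, their counts, and an integer $i\in[k]$. Let $U=\sum_{a\in S}Z_a$ and $\nu=\min_{a\in S}n_a$. Apply the inequality to the rescaled centered samples that make up $U$, with
$$\mathcal W=\{w:\|w\|_1\le1,\ \sigma(w)^2\le i/k\},\qquad c=\nu^{-1/2},\qquad V=i,\qquad y=2kL .$$
By Hoeffding's lemma, each coordinate of $U$ is sub-Gaussian with variance proxy $k/4$. Thus $\mathbb E\Gamma\le\mathbb E\|U\|_\infty\le\sqrt{kL/2}$, and with probability at least $1-e^{-2kL}$,
$$\Gamma\le\sqrt{2kL}+2\sqrt{ikL}+8kL/\sqrt\nu .$$
For each $k$ there are at most $k(KT)^k\le e^{kL}$ choices of the set, the counts and $i$. The total failure probability is therefore at most $\sum_{k\ge1}e^{-kL}\le1/T$. Assume that no failure occurs.

Given $w$ with $\|w\|_1=1$, take $i=\lfloor k\sigma(w)^2\rfloor+1\le k$. By homogeneity and symmetry, every $w\in\mathbb R^N$ satisfies
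$$|\langle w,U\rangle|\le4\sqrt{kL}\,\|w\|_1+2k\sqrt L\,\sigma(w)+8kL\|w\|_1/\sqrt\nu .\tag{5}$$

Now fix $\pi$ and the counts. Split the arms into at most $L$ classes according to $\lfloor\log_2n_a\rfloor$. Within a class, number the arms so that $x_a=\pi_a/\sqrt{n_a}$ is nonincreasing, and append a zero to this sequence. Then
$$\sum_ax_aZ_a=\sum_k(x_k-x_{k+1})(Z_1+\dots+Z_k).$$
Apply (5) to each partial sum. We have $\nu^{-1/2}\le\sqrt{2/n_a}$ for every arm $a$ of the class, and
$$\sum_k(x_k-x_{k+1})k=\|x\|_1,\qquad\sum_k(x_k-x_{k+1})\sqrt k\le\sum_k\frac{x_k}{\sqrt k}\le\sqrt L\,\|x\|_2 .$$
So the class contributes at most
$$4L\|w\|_1\|x\|_2+2\sqrt L\,\sigma(w)\|x\|_1+12L\|w\|_1\sum_{a\text{ in the class}}\pi_a/n_a .$$
Summing over the classes, with Cauchy–Schwarz for the first term, gives (1). ∎

**Proof of Lemma 4.2.** Let $B(v,u)=W(u)+\langle\nabla W(u),v-u\rangle-W(v)$, and put $d=\|u-v\|_\infty$. By concavity,
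$$B(v,u)\le\langle\nabla W(u)-\nabla W(v),v-u\rangle\le d\,\kappa(d).$$
Cutting the segment from $u$ to $v$ into $\lceil d\sqrt T\rceil$ equal pieces shows that $\kappa(d)\le(1+d\sqrt T)\kappa_T$. Since $\kappa_T\le\beta/\sqrt T$,
$$B(v,u)\le\beta/T+2\beta\|u-v\|_\infty^2.\tag{6}$$

*The linearization error.* Set $u=\hat\mu_t\pi_t$ and $v=\mu\pi_{t+1}$. If step $t$ is not good, we use $B(v,u)\le2$.

If it is good, the right side of (1) at $\pi_t$ has the form $\rho_t\|w\|_1+\|w\|_*$ for a norm $\|\cdot\|_*$. This is the support function of the Minkowski sum of $[-\rho_t,\rho_t]^N$ and the dual unit ball of $\|\cdot\|_*$. By separation, $(\mu-\hat\mu_t)\pi_t$ belongs to that sum. It can therefore be written as $\xi'+\xi''$, where
$$\|\xi'\|_\infty\le\rho_t,\qquad|\langle\nabla W(x),\xi''\rangle|\le e_t\quad\text{for all }x .$$
Let $v'=v-\xi''$. Then $\|v'-u\|_\infty\le\rho_t+\|\pi_{t+1}-\pi_t\|_1$, and concavity gives
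$$B(v,u)-B(v',u)\le\langle\nabla W(u)-\nabla W(v),\xi''\rangle\le2e_t .$$
Apply (6) to $B(v',u)$, and use Pinsker's inequality with $\alpha\ge8\beta$. In both cases,
$$B(v,u)\le\epsilon_t-z_t^2/\gamma+\alpha\,\mathrm{KL}(\pi_{t+1}\|\pi_t).\tag{7}$$

*The update.* Let $g_{a,t}=\langle w_t,\mu_a\rangle$, so that $\mathbb E_t\hat g_t=g_t$. The supergradient inequality at $u$ gives
$$F(q)-F(\pi_{t+1})\le\langle g_t,q-\pi_{t+1}\rangle+B(v,u).$$
The barrier keeps all entries of $\pi_{t+1}$ positive, so the optimality condition in line 7 yields
$$\langle\hat g_t,q-\pi_{t+1}\rangle=D(q,\pi_t)-D(q,\pi_{t+1})-D(\pi_{t+1},\pi_t).$$
Put $x_a=\pi_{a,t+1}/\pi_{a,t}$ and $y_a=\pi_{a,t}(\hat g_{a,t}-g_{a,t})$. By the last two displays and (7), the expression inside the expectation on the left side of the lemma is at most
$$\epsilon_t-\frac{z_t^2}\gamma+\langle g_t-\hat g_t,q-\pi_t\rangle+\sum_a\big[y_a(x_a-1)-\gamma(x_a-1-\ln x_a)\big].$$
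The inner product has conditional mean zero. Moreover,
$$y_a=z_t\mathbf 1\{a_t=a\}-\mathbb E_t\big[z_t\mathbf 1\{a_t=a\}\big],$$
so $|y_a|\le2\le\gamma/2$ and $\mathbb E_t\sum_ay_a^2\le\mathbb E_tz_t^2$. The maximum of the $a$-th bracket over $x_a>0$ is $-y_a-\gamma\ln(1-y_a/\gamma)\le y_a^2/\gamma$. Taking conditional expectations completes the proof. ∎

**Proof of Lemma 4.3.** Apply Lemma 4.2 with $q=\pi_s$ to the steps $t\le\tau$ in $[s,s+\ell)$. Since $F(\pi_{t+1})\le F^\star$, telescoping gives
$$\mathbb ED(\pi_s,\pi_{s+\ell})\le\sum_{t=s}^{s+\ell-1}\mathbb E\big[\mathbf 1\{t\le\tau\}\epsilon_t\big]+\ell\,\mathbb E\big[\mathbf 1\{s\le\tau\}(F^\star-F(\pi_s))\big].$$
We have $D(p,q)\ge\alpha\,\mathrm{KL}(p\|q)\ge\alpha\|\sqrt p-\sqrt q\|_2^2$. Summing over $s$, we obtain for every lag $\ell\ge1$
$$\sum_s\mathbb E\|\sqrt{\pi_s}-\sqrt{\pi_{s+\ell}}\|_2^2\le\ell(\mathcal R+\mathcal E)/\alpha.\tag{8}$$

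We pass to maxima by a dyadic argument of Rademacher–Menshov type. Choose $M=2^p\in[T,2T)$. We claim that every real sequence $f_1,\dots,f_M$ satisfies
$$\max_tf_t^2\le(p+1)\Big[\frac1M\sum_sf_s^2+\sum_{s<s'}\frac{(f_s-f_{s'})^2}{(s'-s)^2}\Big].\tag{9}$$
Let $\{t\}=I_0\subset\dots\subset I_p=[M]$ be the dyadic intervals containing $t$, and let $A_k$ be the average of $f$ on $I_k$. Then $A_{k-1}-A_k$ is half the difference between the averages on the two halves of $I_k$. By Jensen's inequality,
$$(A_{k-1}-A_k)^2\le4^{-k}\sum_{s\in I_{k-1}}\ \sum_{s'\in I_k\setminus I_{k-1}}(f_s-f_{s'})^2 .$$
These pairs satisfy $|s-s'|<2^k$, and no pair appears for two values of $k$. Cauchy–Schwarz applied to $f_t=A_p+\sum_k(A_{k-1}-A_k)$ proves (9).

Apply (9) to $f_t=\sqrt{\pi_{a,t}}$, sum over $a$, and use (8). Both $p+1$ and $\sum_{\ell<M}1/\ell$ are at most $L$, so $C\le L\big(1+L(\mathcal R+\mathcal E)/\alpha\big)$. ∎

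### B.1 The Matching Lower Bounds

We prove two testing lemmas and then apply them to both families.

**Lemma B.1.** *Let $P$ and $Q$ be reward distributions with means $u$ and $v$. Suppose $W(v)-W((1-p)u+pv)\ge g>0$ for all $p\in[0,1/2]$. Consider the $K$ instances in which one arm has law $Q$ and the others have law $P$. Every algorithm has regret at least $gK/16$ on one of them. If $\mathrm{KL}(P\|Q)\le K/(8T)$, it has regret at least $gT/4$ on one of them.*

*Proof.* Compare each instance with the one in which all arms have law $P$. Let $d_t$ be the total variation distance between the laws of the history before round $t$, averaged over the $K$ instances. At most one arm has $\pi_{a,t}>1/2$, so the average regret in round $t$ is at least $g(1-1/K-d_t)\ge g(1/2-d_t)$.

The histories can be coupled to agree until the special arm is pulled. Hence $d_t\le(t-1)/K\le1/4$ for $t\le\lceil K/4\rceil$, which proves the first claim. For the second, the chain rule and the inequalities of Pinsker and Jensen give $d_t\le\sqrt{T\,\mathrm{KL}(P\|Q)/(2K)}\le1/4$ for all $t$. ∎

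From now on, let $m=\lceil\log_2N\rceil+4\le2L$.

**Lemma B.2.** *Let the pairs $(X_j,S_j)$, $j\in[N]$, be independent, with $S_j\in\{-1,1\}$. Let $Y_j=\delta_jS_j$ for constants $\delta_j\ge0$. Suppose all $X_j\pm\delta_j$ lie in a fixed interval $I\subseteq[1/4,3/4]$ of length $\ell$, and $\mathbb E[Y_jX_j^k]=0$ for $0\le k<m$. Put $G=W(X+Y)-W(X)$. Then every positive integer $n\le\min\{T,1/(64\ell^2)\}$ satisfies*
$$n\,\mathbb EG\le6R^\star+\lambda\sqrt T .$$

*Proof.* Define two priors on instances with independent Bernoulli rewards. Under the first, arm 1 has mean $X+Y$ and all other arms have mean $X-Y$. Under the second, the two means are exchanged. The first $n$ rounds can be simulated from $n$ samples of arm 1 and $n$ samples from the common law of the other arms.

*The priors are hard to distinguish.* Fix an agent with $\delta_j>0$ and drop its index; agents with $\delta_j=0$ have the same law under both priors. Let $P_{x,y}$ be the law of $2n$ independent bits, half with mean $x+y$ and half with mean $x-y$. The two laws of this agent's samples differ by the signed measure $\mathbb E[SP_{X,\delta}]-\mathbb E[SP_{X,-\delta}]$.

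Fix $x_0$ with $x_0\pm\delta\in I$. The density of $P_{x,\delta}$ with respect to $P_{x_0,\delta}$ is $\prod_{i\le2n}(1+(x-x_0)\chi_i)$. Here $\chi_i=(c_i-p_i)/(p_i(1-p_i))$, where $c_i$ is the $i$-th bit and $p_i$ is its mean under $P_{x_0,\delta}$. Under that law the $\chi_i$ are independent and centered, with variance at most $16/3$.

Expand the product into orthogonal monomials. After multiplying by $S$ and averaging over $(X,S)$, all terms of degree below $m$ vanish. The density of $\mathbb E[SP_{X,\delta}]$ therefore has squared $L^2$ norm at most
$$\sum_{k\ge m}\binom{2n}k\Big(\frac{16\ell^2}3\Big)^k\le\sum_{k\ge m}6^{-k}\le4^{-m}.$$
The same holds with $-\delta$, so this agent contributes at most $2^{-m}$ to the total variation distance. Over all agents, the distance is at most $N2^{-m}\le1/16$.

*The gap is concentrated.* Let $V$ have independent coordinates in $I$. Changing $V_j$ within $I$ raises $W(V)$ by at most $\ell|\nabla_jW(V)|$. The Efron–Stein inequality thus gives $\operatorname{Var}W(V)\le\lambda^2\ell^2$. Applying this to $X$ and $X+Y$ shows that $\operatorname{Var}G\le4\lambda^2\ell^2$. By Chebyshev's inequality, $G\ge g:=\mathbb EG-4\lambda\ell$ with probability at least $3/4$.

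*Mixing does not help.* Suppose $g>0$. When $G\ge g$, concavity gives $W(X+sY)\le W(X)$ for all $s\le0$. A policy that puts at most half its mass on arm 1 then has regret at least $g$ under the first prior. Every other policy has regret at least $g$ under the second. In each of the first $n$ rounds, the two expected regrets therefore sum to at least
$$g\Big(1-\frac1{16}-\frac14-\frac14\Big)\ge\frac g3 .$$
Thus $ng\le6R^\star$, which also holds if $g\le0$. Finally, $4n\lambda\ell\le\lambda\sqrt n/2\le\lambda\sqrt T$. ∎

**Proof of Theorem 4.5.** The upper bounds follow from Theorem 4.4. Instances with independent agents have noise level at most $\lambda/2\le\bar\sigma$, so lower bounds on $R^\star$ apply to both claims.

*The terms that depend on $K$.* Let $\varepsilon=\frac1{16}\sqrt{K/T}$. We apply Lemma B.1 three times.

(i) Take deterministic rewards $u=\frac14\mathbf 1$ and $v=\frac13\mathbf 1$. We may take $g=1/48$, so $R^\star=\Omega(K)$.

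(ii) Take independent Bernoulli rewards with means $v=\frac13\mathbf 1$ and $u=v-\varepsilon d$. Here $d=b/\|b\|_2$ for a generalized Gini welfare and $d=\mathbf 1/\sqrt N$ for a separable welfare. Then $\mathrm{KL}(P\|Q)\le\frac92\varepsilon^2\le K/(8T)$. In the Gini case, $W(v-sd)=\frac13-s\lambda$ for $s\ge0$. In the separable case, $\phi'\ge1/2$ below $1/3$. In both cases we may take $g=\varepsilon\lambda/4$, so $R^\star=\Omega(\lambda\sqrt{KT})$.

(iii) Give all agents the common reward $\frac14+\bar\sigma(\zeta-\frac12)$, where $\zeta$ is Bernoulli with mean $\frac12$ under $P$ and $\frac12+\varepsilon$ under $Q$. The noise level is at most $\bar\sigma$, the divergence is at most $5\varepsilon^2$, and we may take $g=\varepsilon\bar\sigma/4$. This gives the term $\Omega(\bar\sigma\sqrt{KT})$ of the last claim.

By (ii), Lemma B.2 implies $R^\star=\Omega(n\,\mathbb EG)$. It remains to choose the pairs $(X_j,S_j)$.

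*Generalized Gini welfare.* We may assume $\kappa_T>0$. Since $\kappa_T=2\sum_{k\le N/2}(b_k-b_{N+1-k})$ and $\sum_{k\le N}1/k\le L$, some $k\le N/2$ satisfies
$$k(b_k-b_{N+1-k})\ge\kappa_T/(2L).$$
Set $n=T$, $\ell=1/(8\sqrt T)$, $\delta=\ell/(2m+2)$ and $i=\lfloor m/2\rfloor$. For $j\le k$, draw independent $H_j\sim\mathrm{Binomial}(m,1/2)$ and put
$$X_j=\tfrac12+2\delta H_j,\qquad Y_j=\omega\delta(-1)^{H_j},$$
where $\omega\in\{-1,1\}$ is a common sign. The moment condition holds because the $m$-th finite difference of a polynomial of degree below $m$ is zero. The other $N-k$ agents have $Y_j=0$ and share one position, either $\frac12+(2i+1)\delta$ or $\frac12+(2i-1)\delta$. All values lie in $[\frac12-\delta,\frac12+(2m+1)\delta]$, which has length $\ell$.

For either position, one ranking sorts $X$, $X+Y$ and $X-Y$ simultaneously. Hence $G=\sum_jb_{\mathrm{rank}(j)}Y_j$, and reversing $\omega$ reverses the sign of $G$.

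Now move the $N-k$ agents from the upper position to the lower one. Among the agents $j\le k$, only those with $H_j=i$ change rank, each from at most $k$ to at least $N+1-k$. They all have the same $Y_j$, and $\Pr[H_j=i]\ge1/(m+1)$. So $\mathbb EG$ changes by at least $\delta k(b_k-b_{N+1-k})/(m+1)$ in absolute value. For one of the two positions and one choice of $\omega$,
$$n\,\mathbb EG\ge\frac{T\delta\kappa_T}{4L(m+1)}=\Omega\big(\kappa_T\sqrt T/L^3\big).$$

*Regular separable welfare.* We first find a scale at which the curvature of $\phi$ varies. Define
$$d_h(x)=\frac{2\phi(x)-\phi(x-h)-\phi(x+h)}{h^2}=\frac1{h^2}\int_0^h\big(\phi'(x-s)-\phi'(x+s)\big)\,ds,$$
and let $M(h)=\sup_xd_h(x)$. The integral form gives $\kappa(h)/(2h)\le M(h)\le1/h$. It also gives $d_h(x)\le1$ whenever $[x-h,x+h]$ misses $[1/3,2/3]$. The identity
$$4d_{2h}(x)=d_h(x-h)+2d_h(x)+d_h(x+h)\tag{10}$$
shows that $M(2h)\le M(h)$.

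Put $M_0=M(1/\sqrt T)\ge\kappa_T\sqrt T/2$ and $A=16m^4L$. If $M_0<200A$, then $M_0/L^{12}=O(1)$ and (i) suffices. So assume $M_0\ge200A$.

Starting from $1/\sqrt T$, the value of $M$ falls below $M_0/2$ within $L$ doublings. Hence some $h\ge1/\sqrt T$ has $M_0/2\le M(h)\le M_0$ and $M(h)-M(2h)\ge M_0/(2L)$. In particular, $h\le2/M_0$. Choose $x_0$ with $d_h(x_0)\ge M(h)-M_0/(4L)>1$. Then $x_0$ is within $h$ of $[1/3,2/3]$, and $d_h(x_0)-d_{2h}(x_0)\ge M_0/(4L)$. By (10), some $x_1\in\{x_0-h,x_0\}$ has $|d_h(x_1)-d_h(x_1+h)|\ge M_0/(2L)$.

Let $\bar\phi(x)=\frac1h\int_0^h\phi(x+s)\,ds$, with derivative $\psi(x)=(\phi(x+h)-\phi(x))/h$. The Lipschitz constant of $\psi$ is at most $\kappa(h)/h\le2M_0$. Since $d_h(x)=(\psi(x-h)-\psi(x))/h$,
$$|\psi(x_1-h)-2\psi(x_1)+\psi(x_1+h)|\ge M_0h/(2L).\tag{11}$$

Next we show that $\psi$ is far from all polynomials of low degree. Let $r=Ah\le1/100$. Let $p$ be a best uniform approximation to $\psi$ on $[x_1-r,x_1+r]$ of degree below $m$, and let $\eta$ be its error. Comparison with the constant $\psi(x_1)$ gives $\eta\le2M_0r$, so $|p-\psi(x_1)|\le4M_0r$ on this interval.

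Markov's inequality says that a polynomial of degree at most $m$ bounded by $1$ on $[-1,1]$ has derivative bounded by $m^2$ there. Applying it twice gives $|p''|\le4m^4M_0/r$. The second difference of $p$ at step $h$ is therefore at most $M_0h/(4L)$ in absolute value. By (11), $\eta\ge M_0h/(16L)$.

By the Hahn–Banach and Riesz theorems, there is a signed measure of total variation norm one on the interval that annihilates polynomials of degree below $m$ and integrates $\psi$ to $\eta$. Equivalently, there is a pair $(X',S)$ with $|X'-x_1|\le r$ and $S\in\{-1,1\}$ such that
$$\mathbb E[S(X')^k]=0\quad(0\le k<m),\qquad\mathbb E[S\psi(X')]=\eta .$$

Let the $(X_j,S_j)$ be independent copies of $(X'+hU,S)$, where $U$ is uniform on $[0,1]$ and independent of $(X',S)$. Put $\delta_j=\delta=h/(32L)$, so that $\eta\ge2M_0\delta$. The moment condition still holds, and the Lipschitz bound on $\psi$ gives
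$$\mathbb EG=\mathbb E\big[\bar\phi(X'+\delta S)-\bar\phi(X')\big]\ge\delta\eta-M_0\delta^2\ge M_0\delta^2 .$$
All $X_j\pm\delta$ lie in $[x_1-2r,x_1+2r]\subseteq[1/4,3/4]$, so we may take $\ell=4r$. The integer $n=\lfloor1/(64\ell^2)\rfloor$ satisfies $1/(128\ell^2)\le n\le T$. Therefore
$$n\,\mathbb EG=\Omega\Big(\frac{M_0}{L^2A^2}\Big)=\Omega\Big(\frac{\kappa_T\sqrt T}{L^{12}}\Big).$$
Together with (i)–(iii), this proves the theorem. ∎
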